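\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\affdim}{affdim}
\DeclareMathOperator{\CCdim}{CCdim}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\newcommand{\LCt}{\operatorname{LCdim}_{\mathrm{tame}}}
\newcommand{\LCs}{\operatorname{LCdim}_{\mathrm{smooth}}}

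\title{Calibration Dimension Without Convexity:\\
Sharp Bounds for Surrogates with No Bad Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex calibrated surrogates for the multi-label $F_1$ loss on $s$ labels need
$\Theta(s^2)$ outputs. We ask whether such barriers remain when convexity is
replaced by the property for which it is wanted: local minimizers should give
good predictions. For an arbitrary finite loss, let $r$ be its affine dimension
and $\phi$ its feasible-subspace bound, so that the convex calibration
dimension lies in $[\phi,r]$. We first consider tame surrogates, which include
all finite compositions of polynomials, exponentials and logarithms. Every tame
surrogate with fewer than $\phi/2$ outputs has strict local minimizers whose
target regret stays bounded away from zero as a quadratic penalty vanishes.
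Conversely, for every loss there is a tame calibrated surrogate with
$\lceil r/2\rceil+5$ outputs that has no such minimizers. For smooth surrogates
without the tameness condition, the optimal dimension lies between
$\sqrt{2\phi}-3/2$ and $\sqrt{2r}+6$. Both pairs of bounds agree up to an
additive constant whenever $\phi=r$, as in multiclass classification. For
$F_1$, the optimal dimension is $\Theta(s^2)$ in the tame class and $\Theta(s)$
in the smooth class.
\end{abstract}

\noindent\textbf{Keywords:} calibration dimension, nonconvex surrogate losses,
local minima, multi-label $F_1$ loss, o-minimal structures

\section{Introduction}

A multi-label classifier is usually trained by fitting real-valued outputs with
a surrogate loss and then decoding them into a label set. For the
instance-wise $F_1$ loss on $s$ labels, convex calibrated surrogates with
$s^2+1$ outputs are known \citep{nowak2019,zhang2020}, and \citet{zhang2026f1}
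proved that quadratic order is necessary. That proof, like the exponential
bound for the Jaccard loss \citep{zhang2026jac}, applies the feasible-subspace
theorem of \citet{ramaswamy2016}, which concerns convex surrogates only.

Many surrogates in use are not convex. The soft Dice and sigmoid $F_1$ losses
have just one output per label \citep{milletari2016,benedict2022}. Calibration
alone cannot rule out such economy, since a function of one real variable can
have a separate well for every prediction. But a learner who optimizes locally
cannot use that function. What the learner needs is that local minimizers
predict well, and there are many nonconvex problems with this property. Two
questions follow.
\begin{enumerate}
\item Can a nonconvex surrogate for $F_1$ have subquadratic dimension and no
bad local minima?
\item For a general loss, how many outputs can be saved by giving up convexity?
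\end{enumerate}

The answers depend on the regularity of the surrogate. We call a surrogate
\emph{locally calibrated} if it is calibrated and all local minimizers of its
conditional risks become Bayes optimal as a quadratic penalty vanishes. This
holds automatically in the convex case. We call it \emph{tame} if it is
definable in an o-minimal structure, a condition met by the usual closed-form
losses. Among tame surrogates, nonconvexity improves the feasible-subspace
bound by at most a factor of two. Among all smooth surrogates, it can reduce the dimension to a square
root, and no further.

Counting derivatives gives only the square-root bound. The gradient and Hessian
at a point of $\R^d$ have $d(d+3)/2$ entries, so this count leaves room for an
$F_1$ surrogate with $s$ outputs. To get a linear bound, we approach a Bayes
tie at many widely separated scales. Tameness forces one point to minimize the
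risks of a family of distributions that varies independently on all but $d$ of
those scales. A Hessian of size $d$ can control only $d$ further scales.
The point therefore remains a local minimizer on the wrong side of a decision
boundary.

\paragraph{Contributions.}
Let $\LCt(L)$ and $\LCs(L)$ be the least dimensions of tame and of smooth
locally calibrated surrogates for a loss matrix $L$. Write $r$ for the affine
dimension of $L$ and $\phi$ for its feasible-subspace bound. For every $L$ we
show that
\begin{equation}\label{eq:main}
 \frac{\phi}{2}\le\LCt(L)\le\Bigl\lceil\frac r2\Bigr\rceil+5,
 \qquad
 \sqrt{2\phi}-\frac32\le\LCs(L)<\sqrt{2r}+6 .
\end{equation}
These are the counterparts of the known bounds $\phi\le\CCdim(L)\le r$ for
convex surrogates. Some consequences are listed below.
\begin{center}
\begin{tabular}{lccc}
\toprule
Loss & Convex (known) & Tame & Smooth\\
\midrule
$0$--$1$, $N$ classes & $N-1$ & $N/2+O(1)$ & $\sqrt{2N}+O(1)$\\
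$F_1$, $s$ labels & $\Theta(s^2)$ & $\Theta(s^2)$ & $\Theta(s)$\\
Jaccard, $s$ labels & $\Theta(2^s)$ & $\Theta(2^s)$ & $\Theta(2^{s/2})$\\
\bottomrule
\end{tabular}
\end{center}
We also show that fewer than $\sqrt{2r}+5$ outputs suffice for a tame surrogate
whose second-order stationary points all have regret at most $\delta$. This
dimension does not depend on the tolerance $\delta>0$.

\section{Setup and background}

Outcomes are indexed by $y\in[N]$ and reports by a finite set $\mathcal B$.
A loss is a matrix $L\in\R^{N\times\mathcal B}$. For $p$ in the simplex
$\Delta_N$, put
\[
 \reg_p(b)=p^\top L_{\cdot,b}-\min_{b'}p^\top L_{\cdot,b'},
 \qquad \opt_L(p)=\{b:\reg_p(b)=0\}.
\]
Inequalities between vectors are coordinatewise, and $\one$ is the all-ones
vector. Let $r$ be the affine dimension of the columns of $L$. We assume
$r\ge1$. Define
\begin{equation}\label{eq:phi}
 \phi=\phi(L)=\max_{p\in\Delta_N}
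 \affdim\{L_{\supp(p),b}:b\in\opt_L(p)\}.
\end{equation}
\citet[Theorems 12 and 16]{ramaswamy2016} prove $\phi\le\CCdim(L)\le r$. They
write the lower bound as $|\supp(p)|-1$ minus the dimension of the two-sided
feasible directions at $p$. Those directions are the vectors on $\supp(p)$
orthogonal to $\one$ and to the differences of optimal columns. The differences
are orthogonal to $p$ and $\one$ is not, so their bound equals the quantity
maximized in \eqref{eq:phi}.

For the $0$--$1$ loss, the uniform distribution gives $\phi=r=N-1$. For $F_1$
with $s\ge3$ and $F_1(\varnothing,\varnothing)=1$,
\citet[Theorem 4.3 and the proof of Theorem 5.1]{zhang2026f1} shows
\begin{equation}\label{eq:f1}
 r=s^2-s+1,\qquad
 \phi\ge\bigl(s-\lfloor s/3\rfloor\bigr)
 \Bigl(\bigl\lceil\sqrt{s\lfloor s/3\rfloor}\,\bigr\rceil-1\Bigr).
\end{equation}
For the Jaccard loss under the same convention, $r=2^s-1$ and
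$\phi\ge2^{s-1}$
\citep[Theorem 4.2 and the proof of Theorem 5.2]{zhang2026jac}.

\paragraph{Surrogates.}
A \emph{surrogate of dimension $d$} consists of a nonempty closed convex set
$\cC\subseteq\R^d$, a map $\psi:\cC\to\R_+^N$, and an arbitrary link
$\pred:\cC\to\mathcal B$. We require each $\psi_y$ to be defined on a
neighborhood of $\cC$ and to be \emph{locally weakly convex} there. This means
that, near each point, it becomes convex after adding a multiple of
$\|\cdot\|^2$. Finite convex functions, $C^2$ functions, and compositions of a
finite convex function with a $C^2$ map all qualify. The surrogate is
\emph{calibrated} if, for all $p\in\Delta_N$,
\[
 \inf_{u:\,\pred(u)\notin\opt_L(p)}p^\top\psi(u)>\inf_u p^\top\psi(u).
\]

A surrogate is \emph{smooth} if $\psi$ is $C^2$. It is \emph{tame} if $\cC$ and
$\psi$ are definable in an o-minimal expansion of the real field. One such
structure, $\R_{\mathrm{an},\exp}$, contains the semialgebraic functions,
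$\exp$, $\log$, and analytic functions restricted to compact boxes, and is
closed under composition. We use the following facts
\citep{vdd1998,vddmiller1996}.
\begin{itemize}
\item A definable family of nonempty sets has a definable selection.
\item Given finitely many definable sets and maps, there is a cylindrical
decomposition into finitely many $C^2$ cells that is compatible with the sets
and on which the maps are $C^2$. A definable subset of a cell with empty
relative interior has smaller dimension than the cell.
\item In the smaller structure $\R_{\mathrm{an}}$, which omits $\exp$, every
positive definable function of $\eps>0$ exceeds some power $\eps^\kappa$ for
all small $\eps$.
\end{itemize}

\paragraph{Local calibration.}
For $\lambda>0$ and an anchor $a\in\R^d$, let
\[
 f_p^{\lambda,a}(u)=p^\top\psi(u)+\lambda\|u-a\|^2 ,
\]
and let $\mathcal E(\lambda,a)$ be the supremum of $\reg_p(\pred(u))$ over all
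$p\in\Delta_N$ and all local minimizers $u$ of $f_p^{\lambda,a}$ on $\cC$. The
surrogate is \emph{locally calibrated} if it is calibrated and
\[
 \lim_{\lambda\downarrow0}\mathcal E(\lambda,a)=0\qquad\text{for every }a .
\]
The penalty ensures that minimizers exist. Without it the condition would be
empty, because adding an output $t$ and the term $e^{-t}$ to any surrogate
removes all local minimizers.

\begin{lemma}[Uniform calibration]\label{lem:uniform}
Suppose a surrogate is calibrated, $p_j\to p$, and
$\limsup_j p_j^\top\psi(u_j)\le\inf_u p^\top\psi(u)$. Then
$\reg_{p_j}(\pred(u_j))\to0$. In particular, global minimizers of
$f_p^{\lambda,a}$ have regret tending to zero with $\lambda$, uniformly in $p$,
and every calibrated convex surrogate is locally calibrated.
\end{lemma}

\noindent See Appendix~\ref{app:uniform} for the proof.

A point is a \emph{second-order stationary point} (SOSP) of a $C^2$ function if
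the gradient there is zero and the Hessian is positive semidefinite. It is a
\emph{$\zeta$-SOSP} if the gradient has norm at most $\zeta$ and the Hessian is
$\succeq-\zeta I$. On the torus $\T^m=(\R/2\pi\mathbb Z)^m$ we take derivatives
in the angle coordinates.

\section{Related work}

\paragraph{Prediction dimension.}
The lower bounds of \citet{ramaswamy2016} and \citet{finocchiaro2021} use the
fact that a first-order condition certifies optimality for a convex risk. This
places a flat of codimension at most $d$ inside a Bayes region. For a nonconvex
risk, the point can turn into a saddle along that flat, so the argument gives
no bad local minimizer. \citet{zhang2026f1,zhang2026jac} supplies the bounds on
$\phi$ and $r$ that we use for $F_1$ and Jaccard. \citet{nueve2024} reduce the
dimension by restricting the label distributions. Nonconvex calibrated
surrogates have been studied for adversarial robustness \citep{bao2020adv} and
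for population-level $F$-measures \citep{bao2020frac}. We know of no earlier
dimension bounds for calibrated surrogates under a condition on their local
minimizers.

\paragraph{Benign nonconvexity.}
Gradient methods avoid strict saddles \citep{ge2015,lee2016}, which is why
SOSPs are the usual object of landscape analysis. A square-root threshold is
familiar from low-rank semidefinite programming
\citep{pataki1998,burer2003,boumal2016}. The number $d(d+3)/2$ also bounds the
ambient dimension of a smooth tight immersion \citep{kuiper1997}. Our smooth
lower bound adapts this classical count. \citet{levin2025} characterize the
parametrizations that send local minimizers or SOSPs to desirable points of an
underlying problem, and our constructions repeatedly use the squaring
parametrization that they analyze.

\paragraph{Tame optimization.}
Generic minimizers of semialgebraic problems lie on active manifolds and
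satisfy strong second-order conditions \citep{dil2016}. Tame set-valued maps
are generically continuous \citep{daniilidis2011}. We prove the versions of
these facts that we need. The trace argument in Lemma~\ref{lem:extra} is
related to standard lower bounds on positive semidefinite rank
\citep{fawzi2015}.

\section{Lower bounds}

Two lemmas drive the tame bound. The first says that a tame map of low rank is
constant along long paths on a logarithmic scale. For $0<\eps<1$, let
\begin{equation}\label{eq:omega}
 \Omega=\{x\in\R^n:\ 0<x_1<\eps,\quad 0<x_{i+1}<\eps x_i\ \ (1\le i<n)\}.
\end{equation}

\begin{lemma}[Long fibers]\label{lem:fiber}
Let $\cC$ be partitioned into finitely many definable $C^2$ manifolds. Let
$U:\Omega\times(0,1)\to\cC$ be definable, let $A\subseteq\R^{n+1}$ be definable
of dimension at most $n$, and let $K>1$. There are $\bar x\in\Omega$,
$\lambda_0>0$, a manifold $M$ of the partition, and $I\subseteq[n]$ with
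$|I|\ge n-\dim M$, such that the following holds for all
$\lambda\in(0,\lambda_0)$. We have $(\bar x,\lambda)\notin A$ and
$U(\bar x,\lambda)\in M$, and for each $i\in I$ some $x^{(i)}\in\Omega$
satisfies
\[
 U(x^{(i)},\lambda)=U(\bar x,\lambda),\qquad x^{(i)}_i=K\bar x_i,\qquad
 x^{(i)}_j=\bar x_j\quad(j\in I\setminus\{i\}).
\]
\end{lemma}

\noindent Appendix~\ref{app:fiber} contains the proof. The second lemma gives
one of the weights $1-c_i$ a negative value while preserving semidefiniteness
and a set of linear equations.

\begin{lemma}[Semidefinite extrapolation]\label{lem:extra}
Let $H_1,\dots,H_m$ be positive semidefinite $k\times k$ matrices, and let
$E\subseteq\R^m$ be a subspace of codimension at most $e$. If $m>k+2e$, then
some $c\in E$ satisfies
\[
 \|c\|_1\le2m,\qquad \max_jc_j\ge1+\frac1{4m},\qquad
 \sum_i(1-c_i)H_i\succeq0 .
\]
\end{lemma}

\noindent Appendix~\ref{app:extra} contains the proof.

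\begin{theorem}[Tame lower bound]\label{thm:tame-lower}
Consider a tame surrogate of dimension $d<\phi(L)/2$, with any link.
\begin{enumerate}
\item[(a)] For Lebesgue-almost every $a\in\R^d$ there are $\delta,\lambda_0>0$
such that, for every $\lambda\in(0,\lambda_0)$, some $f_q^{\lambda,a}$ with
$q\in\Delta_N$ has a strict local minimizer $u$ with
$\reg_q(\pred(u))\ge\delta$.
\item[(b)] Suppose that $\cC=\R^d$, $\psi$ is $C^2$, and every risk
$p^\top\psi$ attains its infimum. Then some unpenalized risk $q^\top\psi$ has
an SOSP $u$ with $\pred(u)\notin\opt_L(q)$.
\end{enumerate}
In particular, $\LCt(L)\ge\phi(L)/2$.
\end{theorem}

\noindent\emph{Proof sketch.}
Near a maximizer in \eqref{eq:phi}, choose coordinates $x_1,\dots,x_\phi$ such
that a fixed column is optimal on $\Omega$ and has regret at least $-x_i$
everywhere. Apply Lemma~\ref{lem:fiber} to a selection of global minimizers.
This gives a point $u$, on a stratum of dimension $k$, that minimizes at least
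$\phi-k$ risks, each with a different coordinate enlarged. Local minimality at
$u$ is controlled by a Hessian of size $k$ and by $d-k$ linear equations on
subgradients. Since $\phi-k>k+2(d-k)$, Lemma~\ref{lem:extra} preserves both
while making a coordinate negative. The details are in
Appendix~\ref{app:tame-lower}.

\begin{remark}[The bad minimizers persist in any model]
If the surrogate is calibrated, Lemma~\ref{lem:uniform} shows that the points
in (a) are not global minimizers once $\lambda$ is small. Now let the outcome
have law $q$ independently of the instance $X$. Let $h_w$ be any model that is
continuous in $w$ for the uniform norm and has $h_{w_0}\equiv u$. Then $w_0$ is
a local minimizer of $\mathbb E f_q^{\lambda,a}(h_w(X))$, with target regret at
least $\delta$, however many parameters the model has.
\end{remark}

\begin{theorem}[Smooth lower bound]\label{thm:smooth-lower}
There is $\delta_L>0$, depending only on $L$, such that every smooth surrogate
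with $d(d+3)/2<\phi(L)$ has the following properties.
\begin{enumerate}
\item[(a)] For each $\lambda>0$, $\mathcal E(\lambda,a)\ge\delta_L$ for almost
every $a$.
\item[(b)] If $\cC=\R^d$ and every risk attains its infimum, then some
$q^\top\psi$ has an SOSP $u$ with $\reg_q(\pred(u))\ge\delta_L$.
\end{enumerate}
In particular, $\LCs(L)\ge\sqrt{2\phi(L)}-3/2$.
\end{theorem}

\noindent\emph{Proof sketch.}
Some perturbation of the tie distribution changes the optimal reports without
changing the gradient or Hessian at a given minimizer.
Appendix~\ref{app:smooth-lower} completes the argument.

\section{Matching constructions}

Both constructions start from finitely many vector losses on a torus. Each has
some SOSPs that certify near-optimality. It also has finitely many unwanted
ones, which we call exits. The next lemma removes all exits with two extra
coordinates, provided that each is dominated by some other point.

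\begin{lemma}[Gluing]\label{lem:glue}
Let $g_1,\dots,g_K:\T^m\to\R^N$ be $C^2$, with $m\ge1$, and let $\gamma>0$. Let
$X$ be a finite set of pairs $(i,\theta)$, called exits. Suppose that the exits
are assigned distinct targets $(i',\theta')\notin X$ such that
$g_{i'}(\theta')\le g_i(\theta)-\gamma\one$. Then there is a $C^2$ map
$g:\T^{m+2}\to\R^N$ with the following property. For every $p\in\Delta_N$ and
every SOSP $u$ of $p^\top g$, there is $(i,\theta)\notin X$ such that $\theta$
is an SOSP of $p^\top g_i$ and $g(u)=g_i(\theta)$.
\end{lemma}

\noindent An explicit formula for $g$ appears in Appendix~\ref{app:glue}.

\begin{theorem}[Tame upper bound]\label{thm:tame-upper}
Every loss has a tame, $C^2$, locally calibrated surrogate on $\R^d$ with
$d=\lceil r/2\rceil+5$.
\end{theorem}

\noindent\emph{Proof sketch.}
Replace the convex hull of the loss columns by a simple polytope. A vertex is
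optimal when its $r$ edge slopes are nonnegative. One angle reveals the signs
of two slopes, because the minimizer of $\mu_1\cos\theta+\mu_2\sin\theta$ points
away from $(\mu_1,\mu_2)$. So $\lceil r/2\rceil$ angles test a vertex, and a
failed test leads to an exit. We glue these tests and embed the torus as the
zero set of a polynomial whose square has no other SOSP. A last coordinate
drives the tolerance of the tests to zero. The details are in
Appendix~\ref{app:tame-upper}.

\begin{theorem}[Square-root upper bound]\label{thm:smooth-upper}
The following surrogates exist for every loss.
\begin{enumerate}
\item[(a)] For each $\delta>0$, a tame, coercive $C^2$ surrogate on $\R^d$,
with $d<\sqrt{2r}+5$, such that $\reg_p(\pred(u))\le\delta$ for all
$p\in\Delta_N$ and all SOSPs $u$ of $p^\top\psi$.
\item[(b)] A $C^\infty$ locally calibrated surrogate on $\R^d$ with
$d<\sqrt{2r}+6$.
\end{enumerate}
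\end{theorem}

\noindent\emph{Proof sketch.}
Store the $r$ sufficient statistics in a symmetric $m\times m$ matrix $\mu$ with
zero diagonal. For each grid point $c$, we build a loss whose Hessian at the
origin is positive semidefinite only if $\mu-c$ has no large positive
eigenvalue. Since $\mu-c$ has trace zero, it is then small. All other SOSPs are
exits to neighboring grid points, and gluing gives (a). For (b), we place a
sequence of such losses, with finer and finer grids, along one more axis. The
details are in Appendix~\ref{app:smooth-upper}.

\medskip\noindent
The four theorems prove \eqref{eq:main}. Substituting \eqref{eq:f1} gives the
following.

\begin{corollary}[The $F_1$ loss]
For the $F_1$ loss on $s\ge3$ labels,
\[
 \frac{s^2}{3\sqrt3}-O(s)\le\LCt\le\frac{s^2-s}{2}+6,
 \qquad
 0.87s-O(1)\le\LCs<\sqrt2\,s+6 .
\]
For $s\ge7$, no tame surrogate with one output per label is locally calibrated.
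\end{corollary}

\noindent For the last claim, the bound on $\phi$ in \eqref{eq:f1} equals $15$
at $s=7$, equals $18$ at $s=8$, and is at least $10s/3$ for $s\ge9$. In each
case it exceeds $2s$.

\begin{remark}[Scope]
The constructions bound the number of outputs only. Their descriptions can be
exponentially long, and we claim no convergence rate. The number $\delta$ in
Theorem~\ref{thm:tame-lower} must depend on the surrogate, as
Theorem~\ref{thm:smooth-upper}(a) shows. The lower bounds do not cover losses
with concave kinks, which are not locally weakly convex.
\end{remark}

\section{Conclusion}

The feasible-subspace bound limits tame nonconvex surrogates too, at the cost
of a factor of two, and that factor is attained. Thus the quadratic barrier for
$F_1$ and the exponential barrier for Jaccard cannot be avoided by choosing a
closed-form, locally weakly convex loss whose local minimizers all predict
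well. A square-root saving becomes possible if one accepts a positive
tolerance or gives up tameness.

Our bounds leave a gap when $\phi<r$, just as the convex ones do. It also
remains open whether the $O(s)$-dimensional surrogates for $F_1$ can be made
efficient to evaluate and to minimize.

\appendix

\section{Proofs of the lower bounds}

\subsection{Proof of Lemma~\ref{lem:uniform}}\label{app:uniform}

Pass to a subsequence on which $\pred(u_j)=b$ is constant. Since
$p\le(1+o(1))p_j$ and $\psi\ge0$, we have
$p^\top\psi(u_j)\to\inf p^\top\psi$. Calibration gives $b\in\opt_L(p)$, so
$\reg_{p_j}(b)\to0$.

If $u_j$ globally minimizes $f_{p_j}^{\lambda_j,a}$ and $\lambda_j\to0$, then
$p_j^\top\psi(u_j)\le f_{p_j}^{\lambda_j,a}(v)\to p^\top\psi(v)$ for every $v$.
The first claim therefore applies, and compactness of $\Delta_N$ gives
uniformity. In the convex case, all local minimizers are global. \qed

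\subsection{Proof of Lemma~\ref{lem:fiber}}\label{app:fiber}

Enlarge $A$, without raising its dimension above $n$, so that $U$ is $C^2$ on
the open set $(\Omega\times(0,1))\setminus A$. On that set put
$J_i=x_i\,\partial U/\partial x_i$. At each point, select a basis of
$\operatorname{span}\{J_1,\dots,J_n\}$ from among these vectors that spans the
largest volume, breaking ties in a fixed order. The selected index set is a
definable function of the point.

Take a cylindrical decomposition of $\R^{n+1}$ compatible with the coordinate
hyperplanes, $\Omega\times(0,1)$, $A$, the preimages of the manifolds, and the
level sets of the selected index set. At each level of the decomposition,
choose the band immediately above zero. This gives an open cell
\[
 \Gamma=\{0<x_1<h_1,\ 0<x_2<h_2(x_1),\ \dots,\
 0<\lambda<h_{n+1}(x_1,\dots,x_n)\},
\]
where each $h_i$ is positive and continuous, or is $+\infty$. Choosing the
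coordinates successively small shows that $\Gamma$ meets $\Omega\times(0,1)$,
so it is contained in that set. It misses $A$ because it is open. Its image
lies in one manifold $M$, and the selected index set is constant on it. Let $I$
be the complement of that index set. The $J_i$ are tangent to $M$, so
$|I|\ge n-\dim M$.

By continuity of the $h_i$ and compactness, we can choose
$\bar x_1,\dots,\bar x_n,\lambda_0$ successively so that
\[
 \prod_{i=1}^n[\bar x_i/K,K\bar x_i]\times(0,\lambda_0)\subseteq\Gamma .
\]
For $i\in I$, write $J_i=\sum_{j\notin I}\beta_{ij}J_j$ on $\Gamma$. The
coefficients are $C^1$. Maximality of the volume gives $|\beta_{ij}|\le1$,
since replacing $J_j$ by $J_i$ multiplies the volume by $|\beta_{ij}|$. Fix
$\lambda<\lambda_0$ and, starting from $\bar x$, solve
\[
 \dot x_i=x_i,\qquad \dot x_j=-\beta_{ij}x_j\quad(j\notin I),\qquad
 \dot x_j=0\quad(j\in I\setminus\{i\}).
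\]
Each $\log x_j$ changes at speed at most one, so the solution stays in the box
up to time $\log K$. Along it,
$\dot U=J_i-\sum_{j\notin I}\beta_{ij}J_j=0$. Its endpoint is the required
$x^{(i)}$. \qed

\subsection{Proof of Lemma~\ref{lem:extra}}\label{app:extra}

Restrict to the range of $\sum_iH_i$ and apply a congruence, so that
$\sum_iH_i=I$. Then $0\preceq H_i\preceq I$, and hence
$\sum_i\|H_i\|_F^2\le\sum_i\tr H_i\le k$. Let $\Pi$ be the orthogonal projector
onto $E$, and put $B_j=\sum_i\Pi_{ij}H_i$. Applying $\Pi$ entry by entry gives
$\sum_j\|B_j\|_F^2\le k$. On the other hand,
\[
 \sum_j\Pi_{jj}^2\ge\sum_j(2\Pi_{jj}-1)\ge m-2e\ge k+1 .
\]
So some $j$ has $\Pi_{jj}^2-\beta^2\ge1/m$, where $\beta=\|B_j\|_F$. In
particular, $\beta<\Pi_{jj}\le1$. Let $c=2\Pi_{\cdot,j}/(\Pi_{jj}+\beta)\in E$.
Then $\sum_ic_iH_i=2B_j/(\Pi_{jj}+\beta)\preceq I$, and
\[
 c_j-1=\frac{\Pi_{jj}^2-\beta^2}{(\Pi_{jj}+\beta)^2}\ge\frac1{4m},
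 \qquad
 \|c\|_1\le\sqrt m\,\|c\|_2\le\frac{2\sqrt m}{\Pi_{jj}}\le2m .
\]
\qed

\subsection{Proof of Theorem~\ref{thm:tame-lower}}\label{app:tame-lower}

Put $n=\phi(L)$, so that $n>2d$. Steps 1--5 prove (a), and Step 6 proves (b).

\paragraph{Step 1: Choose coordinates near the tie.}
Let $p^*$ attain \eqref{eq:phi}, and let $\cU=\supp(p^*)$. All weight vectors
below are supported on $\cU$, and all loss columns are restricted to $\cU$. The
columns optimal for $p^*$ span a polytope $P$ of dimension $n$. Take a chain of
faces $\{\ell_0\}=P_0\subset\dots\subset P_n=P$ with $\dim P_i=i$. For
$i\in[n]$, choose a vertex $\ell_i\in P_{n+1-i}\setminus P_{n-i}$ and put
$z_i=\ell_i-\ell_0$.

The $z_i$ are linearly independent. Every
$\ell\in P_{n+1-i}\setminus P_{n-i}$ has an expansion
\begin{equation}\label{eq:lex}
 \ell-\ell_0=\sum_{j\ge i}\alpha_jz_j\qquad\text{with }\alpha_i>0,
\end{equation}
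because the affine function $\alpha_i$ vanishes on the facet $P_{n-i}$ of
$P_{n+1-i}$ and equals one at $\ell_i$.

The $z_i$ are orthogonal to $p^*$, while $\one^\top p^*=1$. Thus
$\one,z_1,\dots,z_n$ are independent, and there is an affine map
$x\mapsto p(x)\in\R^{\cU}$ with
\[
 p(0)=p^*,\qquad \one^\top p(x)=1,\qquad z_i^\top p(x)=x_i .
\]
Choose $\eps\in(0,1)$ so small that
$\frac23p^*\le p(x)\le\frac43p^*$ whenever $\|x\|_\infty\le\eps$. Shrinking
$\eps$ and using \eqref{eq:lex}, we also ensure that, for $x\in\Omega$, the
reports optimal for $p(x)$ are exactly those with column $\ell_0$. Any such
report $b$ satisfies
\begin{equation}\label{eq:regret}
 \reg_q(b)\ge-z_i^\top q
 \qquad\text{for every $i$ and every distribution $q$ on $\cU$.}
\end{equation}

\paragraph{Step 2: Obtain a test for local minimality.}
Write $\partial\psi_y$ for the subdifferential and $N_\cC$ for the normal cone.
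Both are definable and have nonempty convex values. We partition $\cC$ into
finitely many $C^2$ cells, called strata, on each of which every $\psi_y$ is
$C^2$ and these set-valued maps are inner semicontinuous.

To see that this is possible, let $G$ be one of the set-valued maps and $M$ a
cell. Consider the definable set of $z\in M$ at which
$\operatorname{dist}(w,G(\cdot))$ is discontinuous along $M$ for some $w$. The
distance is $1$-Lipschitz in $w$, so rational $w$ suffice. Each fixed $w$
contributes a nowhere dense set. By Baire's theorem, the union has empty
interior in $M$, so it has smaller dimension. Subdivide $M$ compatibly with
this set, and continue by induction on dimension.

Fix $\lambda$ and $a$, and put
$\tilde\psi_y=\psi_y+\lambda\|\cdot-a\|^2$. For a weight vector $p\ge0$, let
\[
 f_p=\sum_yp_y\tilde\psi_y,\qquad
 \partial_p(z)=\sum_yp_y\,\partial\tilde\psi_y(z)+N_\cC(z).
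\]
Any local minimizer $z$ of $f_p$ on $\cC$ has $0\in\partial_p(z)$. Convexity of
the values gives $\partial_{p+p'}(z)=\partial_p(z)+\partial_{p'}(z)$.

Let $u$ lie in a stratum $M$ of dimension $k$, with tangent space $T$ at $u$.
Fix a $C^2$ chart $\chi$ of $M$ with $\chi(0)=u$. Denote the gradient and
Hessian of $f_p\circ\chi$ at $0$ by $\nabla_p$ and $H_p$. Both are linear in
$p$. Call $u$ \emph{stable for $p$} if
\[
 \nabla_p=0,\qquad H_p\succ0,\qquad
 \partial_p(u)\text{ contains a neighborhood of $0$ in }T^\perp .
\]

We claim that a stable point is a strict local minimizer. By local weak
convexity there is $\rho$ such that, for $z,v\in\cC$ near $u$ and
$w\in\partial_p(z)$,
\begin{equation}\label{eq:weak}
 f_p(v)\ge f_p(z)+\langle w,v-z\rangle-\rho\|v-z\|^2 .
\end{equation}
Choose a finite set $W\subseteq\partial_p(u)$ and $\beta>0$ with
$\max_{w\in W}\langle w,\nu\rangle\ge2\beta\|\nu\|$ for all $\nu\in T^\perp$.
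Since $M$ is locally a graph over $T$, any $v\in\cC$ near $u$ can be written as
$z+\nu$, with $z\in M$ near $u$ and $\nu\in T^\perp$ small. By inner
semicontinuity, each element of $W$ is within $\beta$ of $\partial_p(z)$. So
\eqref{eq:weak} gives
\[
 f_p(v)\ge f_p(z)+\beta\|\nu\|-\rho\|\nu\|^2 .
\]
The first two stability conditions give $f_p(z)>f_p(u)$ unless $z=u$. The claim
follows.

We record one more consequence of weak convexity. If
$w_y\in\partial\tilde\psi_y(u)$, then, for large $\rho$, the function
$\tilde\psi_y(v)-\langle w_y,v-u\rangle+\rho\|v-u\|^2$ has a local minimum at
$u$. Restricting it to $M$ yields
\begin{equation}\label{eq:tangent}
 D\chi(0)^\top w_y=\nabla(\tilde\psi_y\circ\chi)(0).
\end{equation}

\paragraph{Step 3: Show that generic minimizers are stable.}
The function $f_{p(x)}^{\lambda,a}$ is continuous and coercive on $\cC$. Choose
a global minimizer $U(x,\lambda,a)$ definably on
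$\Omega\times(0,1)\times\R^d$. There is a definable open subset $\mathcal O$ of
this domain, with lower-dimensional complement, on which $U$ is $C^2$ and
locally takes values in one stratum.

Let $(x,\lambda,a)\in\mathcal O$, $p=p(x)$ and $u=U(x,\lambda,a)\in M$. We show
that $u$ is stable for $p$. Minimality gives $\nabla_p=0$ and $H_p\succeq0$.
For $a'$ near $a$, the point $\xi(a')=\chi^{-1}(U(x,\lambda,a'))$ solves
\begin{equation}\label{eq:stationary}
 \nabla_\xi\bigl[p^\top\psi(\chi(\xi))+\lambda\|\chi(\xi)-a'\|^2\bigr]=0 .
\end{equation}
Differentiating in $a'$ gives $H_p\,D\xi(a)=2\lambda D\chi(0)^\top$. The right
side has rank $k$, so $H_p\succ0$.

By the implicit function theorem, $\xi(a')$ is the only solution of
\eqref{eq:stationary} near zero. If $a'=a+\nu$ with $\nu\in T^\perp$, then
$\xi=0$ is a solution. Hence $U(x,\lambda,a+\nu)=u$ for all small
$\nu\in T^\perp$. The first-order condition for the anchor $a+\nu$ reads
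$2\lambda\nu\in\partial_p(u)$. This proves stability.

By Fubini's theorem, for almost every $a$ the set
$A=\{(x,\lambda)\in\Omega\times(0,1):(x,\lambda,a)\notin\mathcal O\}$ has
measure zero. Being definable, it then has dimension at most $n$. Fix such an
anchor.

\paragraph{Step 4: Extrapolate along a long fiber.}
Apply Lemma~\ref{lem:fiber} to $U(\cdot,\cdot,a)$ and $A$, with $K=64n^2+1$.
Fix $\lambda<\lambda_0$, and put
\[
 u=U(\bar x,\lambda,a),\qquad k=\dim M,\qquad p^{(0)}=p(\bar x),\qquad
 p^{(i)}=p(x^{(i)})\quad(i\in I).
\]
Then $u$ is stable for $p^{(0)}$ and globally minimizes every $f_{p^{(i)}}$. In
particular, $\nabla_{p^{(i)}}=0$ and $H_{p^{(i)}}\succeq0$. Step 1 gives
$p^{(i)}\le2p^{(0)}$.

The point $u$ also minimizes $f_{\hat p}$ for
$\hat p=4n\,p^{(0)}+\sum_{i\in I}p^{(i)}$. Choose
$w_y\in\partial\tilde\psi_y(u)$ with $-\sum_y\hat p_yw_y\in N_\cC(u)$, and let
\[
 E=\Bigl\{c\in\R^I:\ \sum_{i\in I}c_i\sum_yp^{(i)}_yw_y=0\Bigr\}.
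\]
By \eqref{eq:tangent}, each inner sum lies in $T^\perp$. So $E$ has codimension
at most $d-k$. Since $|I|\ge n-k>k+2(d-k)$, Lemma~\ref{lem:extra} gives
$c\in E$ and $j\in I$ with
\[
 \|c\|_1\le2n,\qquad c_j\ge1+\frac1{4n},\qquad
 \sum_{i\in I}(1-c_i)H_{p^{(i)}}\succeq0 .
\]
Put $p'=\hat p-\sum_ic_ip^{(i)}$. It is nonnegative, because
$\sum_i|c_i|p^{(i)}\le4n\,p^{(0)}$. Also
$\sum_yp'_yw_y=\sum_y\hat p_yw_y$, so $0\in\partial_{p'}(u)$. Now let
\[
 \tilde q=p^{(0)}+p'=(4n+1)p^{(0)}+\sum_{i\in I}(1-c_i)p^{(i)} .
\]
We have $\nabla_{\tilde q}=0$, $H_{\tilde q}\succeq H_{p^{(0)}}\succ0$, and
$\partial_{\tilde q}(u)\supseteq\partial_{p^{(0)}}(u)$. Thus $u$ is stable for
$\tilde q$. The total mass $\sigma$ of $\tilde q$ lies in $[1,8n]$, and $u$ is
a strict local minimizer of $f_q^{\lambda,a}$ for the distribution
$q=\tilde q/\sigma$.

\paragraph{Step 5: Bound the regret from below.}
The $j$th coordinate of $x^{(j)}$ is $K\bar x_j$. The $j$th coordinate of
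$\bar x$ and of every other $x^{(i)}$ is $\bar x_j$. Therefore
\[
 z_j^\top q=\bar x_j\Bigl(1+\frac{(K-1)(1-c_j)}{\sigma}\Bigr)
 \le\bar x_j\Bigl(1-\frac{64n^2}{4n\cdot8n}\Bigr)=-\bar x_j .
\]
If $\pred(u)$ has column $\ell_0$, then \eqref{eq:regret} gives regret at least
$\min_i\bar x_i$ under $q$. Otherwise $\pred(u)$ is suboptimal under $p^{(0)}$,
for which $u$ is also a strict local minimizer. Let $\delta$ be the smaller of
$\min_i\bar x_i$ and the least positive value of $\reg_{p^{(0)}}$. It does not
depend on $\lambda$, which proves (a).

\paragraph{Step 6: Treat the unpenalized risk.}
For (b), let $U(x,\lambda)$ be a definable global minimizer of
$p(x)^\top\psi$ that does not depend on $\lambda$. Apply Lemma~\ref{lem:fiber}
with the single stratum $\R^d$ and $A=\varnothing$. Repeat Step 4 with
$\tilde\psi=\psi$, $k=d$ and $E=\R^I$. It gives $\nabla_q=0$ and
$H_q\succeq0$. So $u$ is an SOSP for both $q$ and $p^{(0)}$, and Step 5 shows
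that $\pred(u)$ is suboptimal for one of them. \qed

\subsection{Proof of Theorem~\ref{thm:smooth-lower}}\label{app:smooth-lower}

Use $n$, $p^*$, $p(x)$, $\ell_i$ and $\eps$ from Step 1 above, and put
$\delta_L=\eps/2$. Fix any $u\in\cC$. The gradient and Hessian of
$(p(x)-p^*)^\top\psi$ at $u$ are linear in $x$ and have $d(d+3)/2<n$
independent entries. So both vanish for some $x$ with $\|x\|_\infty=\eps$.
Changing sign if necessary, assume that $x_i=\eps$. For every report $b$,
\begin{align*}
 \reg_{p(x)}(b)+\reg_{p(-x)}(b)
 &\ge p(x)^\top(L_{\cU,b}-\ell_0)+p(-x)^\top(L_{\cU,b}-\ell_i)\\
 &=2\reg_{p^*}(b)+\eps\ \ge\ 2\delta_L .
\end{align*}
Taking $u$ to minimize $p^{*\top}\psi$ proves (b).

For (a), it suffices to find a minimizer $u$ of $f=f_{p^*}^{\lambda,a}$ with
quadratic growth. Indeed, $f_{p(\pm x)}^{\lambda,a}(v)-f(v)$ is a constant plus
$o(\|v-u\|^2)$, so $u$ is then a local minimizer for both $p(x)$ and $p(-x)$.
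The function
\[
 G(w)=\max_{v\in\cC}\bigl\{\langle w,v\rangle-p^{*\top}\psi(v)
 -\lambda\|v\|^2\bigr\}
\]
is finite and convex. By Alexandrov's theorem, it has a second-order expansion
at $2\lambda a$ for almost every $a$. Its gradient there is the minimizer $u$
of $f$. Hence, for some $\beta>0$, all small $w$ and all $v\in\cC$,
\[
 \langle w,v\rangle-f(v)+f(u)\le G(2\lambda a+w)-G(2\lambda a)
 \le\langle w,u\rangle+\beta\|w\|^2 .
\]
Taking $w=(v-u)/(2\beta)$ gives $f(v)-f(u)\ge\|v-u\|^2/(4\beta)$ near $u$. This
proves (a).

Finally, one anchor works for every $\lambda\in\{1,1/2,1/3,\dots\}$. Local
calibration therefore forces $d(d+3)/2\ge\phi$, and so
$d\ge\sqrt{2\phi}-3/2$. \qed

\section{Proofs of the upper bounds}

We often use the following observation. At an SOSP, the second derivative along
every $C^2$ curve is nonnegative. So if a function has negative second
derivative in $\tau=\sin^2w$ for $0<\tau<1$, all its SOSPs have
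$\tau\in\{0,1\}$. Cutoff functions are taken to be $C^2$ and piecewise
polynomial in the tame constructions, and $C^\infty$ in the proof of
Theorem~\ref{thm:smooth-upper}(b).

\subsection{Proof of Lemma~\ref{lem:glue}}\label{app:glue}

\paragraph{Step 1: Move finitely many points.}
On a torus of dimension at least two, any finite list of distinct points can be
sent to any other such list of the same length by an analytic diffeomorphism.
To see this, write points as $(z,\theta)$ with $z\in\T$. Use the shears
$(z+\zeta(\theta),\theta)$ and $(z,\theta+\zeta(z))$, where the components of
$\zeta$ are trigonometric polynomials chosen by interpolation. A first shear
makes the $z$-coordinates distinct. A second gives the $\theta$-coordinates
prescribed distinct values. A third makes all $z$-coordinates zero. So every
list can be sent to one standard list.

\paragraph{Step 2: Place the losses around a circle.}
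Let $z_i=2\pi i/K$. Take a partition of unity $(\omega_i)$ on $\T$ with
$\omega_i=1$ on the arc $|z-z_i|\le2\pi/(3K)$, and put
\[
 F(z,\theta)=\sum_i\omega_i(z)g_i(\theta)+A(1-\cos Kz)\one .
\]
Outside the open arcs, $\cos Kz\le-1/2$. For all sufficiently large $A$, we
therefore have $\partial_z^2(p^\top F)<0$ there for every $p$. Inside the $i$th
arc, the $z$-derivative vanishes only at $z_i$. So every SOSP of $p^\top F$ has
the form $(z_i,\theta)$, with $\theta$ an SOSP of $p^\top g_i$. We identify the
pair $(i,\theta)$ with this point.

\paragraph{Step 3: Open the exits.}
Let $S$ be an analytic diffeomorphism of $\T^{m+1}$ that exchanges each exit
with its target. With $\tau=\sin^2w$, define
\begin{equation}\label{eq:glue}
 g(v,w)=(1-\tau)F(v)+\tau F(S(v))+\frac\gamma2\,\tau(1-\tau)\one .
\end{equation}
An SOSP of $p^\top g$ has $\tau\in\{0,1\}$. If $\tau=0$, then $v$ is an SOSP of
$p^\top F$. If $\tau=1$, then $S(v)$ is. In either case, suppose that this SOSP
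is an exit $e$, with target $e'$. Then
\[
 \partial_w^2(p^\top g)=2p^\top\bigl(F(e')-F(e)\bigr)+\gamma\le-\gamma,
\]
which is a contradiction. \qed

\medskip\noindent
We also use three features of \eqref{eq:glue}. Each pair $(i,\theta)$ accounts
for at most four SOSPs. Every value $g_i(\theta)$ is attained by $g$. And by
increasing $A$, we can make all coordinates of $g$ exceed any given bound on
some nonempty open set.

\subsection{From tori to Euclidean space}\label{app:euclid}

\begin{lemma}[Extension]\label{lem:extend}
Let $\cG\subseteq\R_+^N$ satisfy $\cG+\R_+^N=\cG$.
\begin{enumerate}
\item[(a)] Given a $C^2$ map $g:\T^m\to\cG$, there is a coercive $C^2$ map
$\psi:\R^{m+1}\to\cG$ such that each SOSP $u$ of $p^\top\psi$ has
$\psi(u)=g(\theta)$ for an SOSP $\theta$ of $p^\top g$.
\item[(b)] Given a $C^2$ map $g:\T^m\times\R\to\cG$, there is a $C^2$ map
$\psi:\R^{m+2}\to\cG$ with the following property. Fix an anchor $a$, with last
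coordinate $a_*$. For small $\lambda$, each local minimizer $(u,t)$ of
$f_p^{\lambda,a}$ determines an $O(\lambda)$-SOSP $\theta$ of
$p^\top g(\cdot,t)$ such that $\psi(u,t)=g(\theta,t)+O(\lambda)$ and
\begin{equation}\label{eq:time}
 \partial_t\,p^\top g(\theta,t)=-2\lambda(t-a_*),\qquad
 \partial_t^2\,p^\top g(\theta,t)\ge-2\lambda .
\end{equation}
The implied constants and the threshold for $\lambda$ depend only on $a$ and
$m$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\R^{m+1}$, define
\[
 \rho_0=u_0,\qquad \rho_j=\rho_{j-1}^2+u_j^2-R_j,\qquad
 R_1=1,\qquad R_{j+1}=R_j^2/2 .
\]
Write $\rho=\rho_m$ and $R=R_m$. For $j\ge2$, the inequality $|\rho_j|<R_j$
implies $|\rho_{j-1}|<R_{j-1}$. Hence the equations
\[
 (\rho_{j-1},u_j)=\sqrt{R_j+\rho_j}\,(\cos\theta_j,\sin\theta_j)
\]
give analytic coordinates $(\theta,\rho)\in\T^m\times(-R,R)$ on the tube
$\{|\rho|<R\}$.

We claim that $\rho_j^2$, as a function of $(u_0,\dots,u_j)$, has no SOSP
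outside its zero set. This is clear for $j=0$. At such an SOSP with $j\ge1$, we
would have $\nabla\rho_j=0$ and $\rho_j\nabla^2\rho_j\succeq0$. The derivatives
in $u_j$ force $u_j=0$ and $\rho_j>0$. Then $(u_0,\dots,u_{j-1})$ is an SOSP of
$\rho_{j-1}^2$ with value $\rho_j+R_j>0$, contrary to the induction hypothesis.

Note also that $|u_j|\ge2$ implies $\rho_i\ge3$ for all $i\ge\max(j,1)$. Such a
point lies outside the tube and has $u_j\,\partial_{u_j}\rho^2>0$. Moreover,
$\rho^2$ is coercive.

Take an even cutoff $\chi$ that equals one on $[-R/3,R/3]$, vanishes outside
$[-2R/3,2R/3]$, and is nonincreasing in $|\rho|$. Take a smooth function $B$
with $B(t)\one\ge g(\theta,t)$, and define
\begin{equation}\label{eq:extend}
 \psi(u,t)=\chi(\rho)g(\theta,t)
 +\bigl[(1-\chi(\rho))B(t)+\rho^2\bigr]\one .
\end{equation}
This dominates a value of $g$, so it lies in $\cG$. In the tube,
$\partial_\rho(p^\top\psi)$ has the sign of $\rho$ and modulus at least
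$2|\rho|$. Where $|\rho|>2R/3$, the dependence on $u$ is through $\rho^2$
alone. Omitting $t$ proves (a).

For (b), any critical point satisfies $|u_j|\le\max(2,|a_j|)$ for all $j$. The
part of this box with $|\rho|\ge2R/3$ is compact and contains no SOSP of
$\rho^2$. So, for small $\lambda$, no local minimizer has $|\rho|>2R/3$. On the
compact region $|\rho|\le2R/3$, the penalty has first and second derivatives of
size $O(\lambda)$ in $(\theta,\rho)$. Stationarity in $\rho$ gives
$\rho=O(\lambda)$, so $\chi=1$ near the minimizer. The first- and second-order
conditions in $\theta$ and in $t$ now give the claims.
\end{proof}

In each construction, $\cG$ is convex and $V(p)=\inf_{x\in\cG}p^\top x$ is
continuous. We call $p^\top x-V(p)$ the \emph{excess} of $x$. We also specify a
decoder on $\cG$ such that, for each $p$, the points decoded to suboptimal
reports have excess bounded away from zero. The link applies this decoder to
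$\psi(u)$.

It then suffices to prove that, for each anchor, the excess at local minimizers
tends to zero with $\lambda$, uniformly in $p$. Indeed, the penalized risks
have minimizers, so this implies $\inf p^\top\psi=V(p)$. Calibration follows
from the property of the decoder, and Lemma~\ref{lem:uniform} gives local
calibration.

\subsection{Proof of Theorem~\ref{thm:tame-upper}}\label{app:tame-upper}

\paragraph{Step 1: Pass to a simple polytope.}
Move the facets of the convex hull of the loss columns by small generic
amounts within its affine hull. The result is a simple polytope $P$ of
dimension $r$. The facet normals at any vertex $v$ of $P$ are all active at one
vertex of the original polytope. Hence there is a report $b(v)$ that is optimal
whenever $v$ minimizes $p^\top x$ over $P$.

Translate $P$ by a multiple of $\one$ into $\R_+^N$, and put $\cG=P+\R_+^N$. To
decode $x\in\cG$, choose a convex combination of vertices that lies below $x$,
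and return $b(v)$ for a vertex of largest weight. The excess of $x$ is at least
the excess of $v$ divided by the number of vertices. So the decoder has the
required property.

\paragraph{Step 2: Build a test for each vertex.}
Let $k=\lceil r/2\rceil$ and $0<\eps\le1$. In Steps 2 and 3, implied constants
depend only on $P$. Let $v+e_1,\dots,v+e_r$ be the neighbors of a vertex $v$,
and set $e_{2k}=0$ if $r$ is odd. For $\theta\in\T^{k+1}$, $j\in[k]$ and
$i\in\{2j-1,2j\}$, define
\[
 (n_{2j-1},n_{2j})=(\cos\theta_j,\sin\theta_j),\qquad
 w_i=\frac{(n_i)_+^4}{\cos^4\theta_j+\sin^4\theta_j},\qquad
 \sigma_j=\frac{\cos^4\theta_j}{\cos^4\theta_j+\sin^4\theta_j}.
\]
Since $w_{2j-1}+w_{2j}\le1$, the point $X_v=v+\frac1k\sum_iw_ie_i$ belongs to
$P$. Put $B'=1+\max_v\sum_i\|e_i\|_\infty$ and $B=B'+k+2$. With
$\tau=\sin^2\theta_{k+1}$, let
\[
 g_v=(1-\tau)\Bigl[v+\eps\sum_in_ie_i\Bigr]
 +\tau\Bigl[X_v+\eps\Bigl(B+\sum_j\sigma_j(1-\sigma_j)\Bigr)\one\Bigr]
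 +\eps\tau(1-\tau)\one .
\]
Every SOSP of $p^\top g_v$ has $\tau\in\{0,1\}$.

\emph{The case $\tau=0$.} Write $\mu_i=p^\top e_i$. The conditions in
$\theta_j$ give $(\mu_{2j-1},\mu_{2j})=-\varrho_j(n_{2j-1},n_{2j})$, with
$0\le\varrho_j=O(1)$. The second-order condition in $\theta_{k+1}$ gives
\[
 -O(\eps)\le p^\top(X_v-v)
 \le-\frac1k\sum_j\varrho_j\bigl[(n_{2j-1})_+^5+(n_{2j})_+^5\bigr].
\]
For $i\in\{2j-1,2j\}$ we have $(-\mu_i)_+^5=\varrho_j^5(n_i)_+^5=O(\eps)$.
Every point of $P$ is $v$ plus a bounded nonnegative combination of the $e_i$.
So the excess $p^\top g_v-V(p)$ is $O(\eps^{1/5})$.

\emph{The case $\tau=1$.} On each open quarter of the $j$th circle, $\sigma_j$
is a local coordinate and $X_v$ is affine in $\sigma_j$. The risk has second
derivative $-2\eps$ in that coordinate. Hence $\theta_1,\dots,\theta_k$ are all
multiples of $\pi/2$. Declare all points of this form with $\tau=1$ to be
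exits. At each of them,
\[
 g_v=\frac1k\sum_{j=1}^kv_j+\eps B\one
\]
for some vertices $v_1,\dots,v_k$ of $P$.

\paragraph{Step 3: Round the exits to vertices and glue.}
For each exit $e$ from Step 2, create one more loss on $\T^{k+1}$. With
$\tau_j=\sin^2\theta_j$, put
\[
 Y=\sum_{j=1}^k\tau_j\prod_{i<j}(1-\tau_i)\,v_j
 +\prod_{i\le k}(1-\tau_i)\,v_k,\qquad
 g_e=Y+\eps\Bigl(B'+\sum_{j=1}^{k+1}\tau_j(1-\tau_j)\Bigr)\one .
\]
The point $Y$ lies in $P$ and is affine in each $\tau_j$. So every SOSP of
$p^\top g_e$ has all $\tau_j\in\{0,1\}$. Declare all these points to be exits
too. At each of them, $Y$ is a vertex $v'$.

Assign to $e$ a target in $g_e$ with $\tau_j=1/(k+1-j)$ for $j\le k$ and
$\tau_{k+1}=1/2$. There $Y=\frac1k\sum_jv_j$. Assign to each exit of $g_e$ a
target in $g_{v'}$ with $\tau=0$, choosing these targets to be distinct. By the
definitions of $B$ and $B'$, Lemma~\ref{lem:glue} applies with $\gamma=\eps$.

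The exits and targets do not depend on $\eps$. We can therefore use the same
$A$ and $S$ in \eqref{eq:glue} for all $\eps\in(0,1]$. This gives a family
\[
 g^\eps=g^{[0]}+\eps g^{[1]}\quad\text{on }\T^{k+3},
\]
where $g^{[0]}$ takes values in $\cG$. Both $g^{[0]}$ and $g^{[1]}$ are $C^2$
and definable in $\R_{\mathrm{an}}$. For some constant $c>0$, every SOSP of
$p^\top g^\eps$ has excess at most $c\,\eps^{1/5}$.

\paragraph{Step 4: Send the tolerance to zero.}
Let $\zeta(\eps)$ be the supremum of those $\zeta\le1$ for which every
$\zeta$-SOSP of every $p^\top g^\eps$ has excess at most $2c\,\eps^{1/5}$. This
function is positive by compactness, and it is definable in
$\R_{\mathrm{an}}$. Hence $\zeta(\eps)>\eps^\kappa$ for some integer
$\kappa\ge1$ and all small $\eps$.

Choose a positive semialgebraic $C^2$ function $\eps(t)$ on $\R$, with
$\eps'<0$ and $\eps(t)=t^{-1/\kappa}$ for $t\ge1$. Choose $B''$ with
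$g^{[1]}+B''\one\ge\one$, and put
\[
 g(\theta,t)=g^{[0]}(\theta)+\eps(t)\bigl(g^{[1]}(\theta)+B''\one\bigr)\in\cG .
\]
Apply Lemma~\ref{lem:extend}(b). In \eqref{eq:extend}, take $B(t)$ to be a
multiple of $1+\eps(t)$. The resulting surrogate is tame and has dimension
$k+5$.

Consider local minimizers as $\lambda\to0$. Since
$\partial_t\,p^\top g\le\eps'(t)<0$, equation \eqref{eq:time} forces $t>a_*$
and $t\to\infty$, uniformly in $p$. The same equation then gives
$\lambda=O(|\eps'(t)|/t)=o(1/t)=o(\eps(t)^\kappa)$. So $\theta$ is eventually
an $\eps(t)^\kappa$-SOSP of $p^\top g^{\eps(t)}$. The excess of $\psi$ is
therefore $O(\eps(t)^{1/5}+\lambda)$, which tends to zero. \qed

\subsection{Proof of Theorem~\ref{thm:smooth-upper}}\label{app:smooth-upper}

\paragraph{Step 1: Store the statistics in a matrix.}
Let $m$ be the least integer with $\binom m2\ge r$. Then $m<\sqrt{2r}+2$. Let
$\mathbb S$ be the space of symmetric $m\times m$ matrices with zero diagonal,
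with the Frobenius inner product. Fix a report $b_0$. Since
$\dim\mathbb S\ge r$, we can write
\[
 L_{y,b}=L_{y,b_0}+\langle\alpha_y,\beta_b\rangle,\qquad
 \alpha_y,\beta_b\in\mathbb S,\qquad \|\alpha_y\|\le1 .
\]
Put $\mu=\sum_yp_y\alpha_y$ and $Q(C)=(\|\alpha_y-C\|^2)_{y\in[N]}$. The set
$\cG=Q(\mathbb S)+\R_+^N$ is convex, and the excess of $Q(C)$ is
$\|\mu-C\|^2$.

To decode $x\in\cG$, choose $C$ with $Q(C)\le x$ and return a report that
minimizes $\langle C,\beta_b\rangle$. Its regret is at most
$\max_{b,b'}\|\beta_b-\beta_{b'}\|$ times the square root of the excess of $x$.

\paragraph{Step 2: Build a test for each grid point.}
Fix $\eta>0$, and let
\[
 \omega(z)=\eta\Bigl(\frac{1-e^{-2\Lambda z}}{2\Lambda}-e^{-\Lambda}z\Bigr),
\]
with $\Lambda$ so large that $\omega(m)>0$. Then $\omega(0)=0$,
$\omega'(0)<\eta$, $\omega''<0$, and $\omega'<0$ on $[1,m]$. Choose $\xi$, a
negative power of two, with $\xi m^2<\omega(m)$. The grid consists of the
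matrices in $\mathbb S$ with entries in $\xi\mathbb Z\cap[-1,1]$.

For a grid point $c$ and $\theta\in\T^m$, put $v_i=\sin\theta_i$ and
\[
 g_{c,y}(\theta)=\|\alpha_y-c\|^2-2\xi\,v^\top(\alpha_y-c)v
 +\xi\,\omega(\|v\|^2).
\]
Let $W(v)$ be $vv^\top$ with its diagonal set to zero. Then
$g_c=Q(c+\xi W(v))+h\one$. Concavity of $\omega$ and the bound
$\|W(v)\|^2\le m\|v\|^2$ give
\[
 h=\xi\,\omega(\|v\|^2)-\xi^2\|W(v)\|^2\ge h_0\frac{\|v\|^2}{m},
 \qquad h_0=\xi\bigl(\omega(m)-\xi m^2\bigr)>0 .
\]
So $g_c$ takes values in $\cG$.

Consider an SOSP of $p^\top g_c$. Whenever $|v_i|<1$, the quantity $v_i$ is a
local coordinate. There are four cases.
\begin{itemize}
\item Some coordinates of $v$ have modulus one, but $|v_i|<1$ for some $i$.
Then $\|v\|^2\ge1$. Since $\mu-c$ has zero diagonal, the second derivative in
$v_i$ is $\xi(2\omega'+4v_i^2\omega'')<0$. This is impossible.
\item All $|v_i|<1$, and $v\ne0$. Along $z\mapsto\sqrt z\,v$, the second
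derivative at $z=1$ is $\xi\omega''\|v\|^4<0$. This is also impossible.
\item $v=0$. The Hessian condition is $2(\mu-c)\preceq\omega'(0)I$. The
eigenvalues of $\mu-c$ sum to zero and are at most $\eta/2$, so their moduli
sum to at most $m\eta$. Here $g_c=Q(c)$, with excess at most $(m\eta)^2$.
\item $v\in\{-1,1\}^m$. Declare all such points to be exits.
\end{itemize}

At an exit, let $c'$ be obtained by clipping the entries of $c+\xi W(v)$ to
$[-1,1]$. This is a grid point, and clipping does not increase the distance to
any $\alpha_y$. Hence $g_c(\theta)\ge Q(c')+h_0\one=g_{c'}(0)+h_0\one$. Choose
distinct targets near the origins of the corresponding losses $g_{c'}$.
Lemma~\ref{lem:glue} applies with $\gamma=h_0/2$.

We obtain $g:\T^{m+2}\to\cG$ such that every SOSP of every $p^\top g$ has
excess at most $(m\eta)^2$. For small $\eta$, Lemma~\ref{lem:extend}(a) now
proves (a) in dimension $m+3<\sqrt{2r}+5$. The surrogate is definable in
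$\R_{\mathrm{an}}$.

\paragraph{Step 3: Align successive grids.}
For (b), let $g^{(j)}$ be the map from Step 2 with $m\eta=1/j$, for $j\ge1$.
Take the spacings to be decreasing, so that the grids are nested. The set
$\tilde Z_j$ of points that are SOSPs of $p^\top g^{(j)}$ for some $p$ is
finite. On it, $g^{(j)}$ has values $Q(c)\le(m+1)^2\one$, with $c$ in the $j$th
grid. By the remarks after \eqref{eq:glue}, $g^{(j)}$ attains $Q(c)$ for every
$c$ in that grid. We may also assume that all its coordinates exceed
$(m+1)^2+1$ on a nonempty open set.

We choose diffeomorphisms $S_j$ of $\T^{m+2}$ such that
$G_j=g^{(j)}\circ S_j+2^{-j}\one$ and $Z_j=S_j^{-1}(\tilde Z_j)$ satisfy
\begin{equation}\label{eq:align}
 G_{j+1}<G_j\qquad\text{on }Z_j\cup Z_{j+1}.
\end{equation}
Let $S_1$ be the identity. Given $S_j$, use Step 1 of Appendix~\ref{app:glue}
to choose $S_{j+1}$ with two properties. First, it sends each point of $Z_j$,
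where $G_j=Q(c)+2^{-j}\one$, to a point outside $\tilde Z_{j+1}$ where
$g^{(j+1)}<Q(c)+2^{-j-1}\one$. Second, it sends onto $\tilde Z_{j+1}$ a set of
points outside $Z_j$ where $G_j>((m+1)^2+1)\one$. These properties give
\eqref{eq:align}.

By compactness, there is $\zeta_j>0$ such that every $\zeta_j$-SOSP $\theta$ of
every $p^\top G_j$ satisfies
\begin{equation}\label{eq:robust}
 G_{j+1}(\theta)<G_j(\theta)<G_{j-1}(\theta),\qquad
 p^\top G_j(\theta)-V(p)<2/j .
\end{equation}
The inequality involving $G_0$ is omitted when $j=1$.

\paragraph{Step 4: Place the losses along a line.}
Put $\nu_j=\min(\zeta_j,\zeta_{j+1},2^{-j})$. Let $\|\cdot\|_{C^2}$ bound the
values, gradient norms and Hessian norms of all coordinates. Choose
$\eps_j\in(0,1/4)$ with $\eps_j\|G_{j+1}-G_j\|_{C^2}\le\nu_j/2$. Take a smooth
nondecreasing function $\chi_j$ on $\R$ that is zero on $(-\infty,0]$, one on
$[1,\infty)$, and affine where $\eps_j\le\chi_j\le1-\eps_j$. Put
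$M_j=1+\|\chi_j'\|_\infty\|G_{j+1}-G_j\|_{C^2}$, and choose
\[
 t_j\ge jM_j/\nu_j,\qquad t_{j+1}>t_j+2 .
\]
Define $G(\cdot,t)=G_1$ for $t\le t_1$, and
\[
 G(\cdot,t)=\bigl(1-\chi_j(t-t_j)\bigr)G_j+\chi_j(t-t_j)G_{j+1}
 \qquad(t_j\le t\le t_{j+1}).
\]
Finally, choose a smooth $D>0$ with $-1\le D'<0$ and $D(t)\to0$ as
$t\to\infty$, such that $D'(t)=-2^{-j-1}(1+t-t_j)$ on $[t_j,t_j+1]$. Apply
Lemma~\ref{lem:extend}(b) to $g=G+D\one$. This gives a $C^\infty$ surrogate of
dimension $m+4<\sqrt{2r}+6$.

Each $t\in[t_j,t_{j+1})$ falls into at least one of two cases.
\begin{enumerate}
\item[(i)] $\chi_j(t-t_j)\in[\eps_j,1-\eps_j]$, and so
$\partial_t^2\,p^\top g=-2^{-j-1}$.
\item[(ii)] $G(\cdot,t)$ is within $\nu_j/2$ of $G_j$ or of $G_{j+1}$ in
$C^2$. Then \eqref{eq:robust} shows that every $(\nu_j/2)$-SOSP of
$p^\top G(\cdot,t)$ has $\partial_t\,p^\top g\le D'(t)<0$, and that $g$ has
excess at most $3/j+D(t)$ there.
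\end{enumerate}

Now take any sequence of distributions and local minimizers with
$\lambda\to0$. Since $\partial_t\,p^\top g<0$ for $t\le t_1$, equation
\eqref{eq:time} gives $t\ge\min(t_1,a_*)$. Suppose that $t$ stayed bounded
along a subsequence. Passing to a limit would give an SOSP of
$p^\top G(\cdot,t)$ with $\partial_t\,p^\top g=0$ and
$\partial_t^2\,p^\top g\ge0$. This is impossible for $t\le t_1$ and in both
cases above. Hence $t\to\infty$.

For $t\in[t_j,t_{j+1})$ we have $|\partial_t\,p^\top g|\le M_j$. So
\eqref{eq:time} gives $\lambda=O(M_j/t_j)=O(\nu_j/j)$. For large $j$, the
second condition in \eqref{eq:time} rules out case (i), and $\theta$ is a
$(\nu_j/2)$-SOSP. By case (ii), the excess of $\psi$ is at most
$3/j+D(t)+O(\lambda)$, which tends to zero. \qed

\end{document}
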